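# Optimal Error Bounds for Mixed Equilibria of Smooth Black-Box Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many payoff evaluations are needed to find a mixed equilibrium of a smooth two-player zero-sum game, without any convexity assumption. The players act in dimensions $d\ge d'$, and the payoff is a known mean function plus an unknown function in a ball of the Sobolev space $W_p^s$. This covers Hölder classes and the Matérn *Reproducing Kernel Hilbert Space* (RKHS). With $D=d+d'$ and $\nu=s-D/p>0$, we show that the minimax duality gap after $T$ exact queries is $T^{-a}$ up to logarithmic factors, where
$$a=\min\Big\{\frac{\nu}{d},\ \frac{\nu+d'}{D},\ \frac{s+d'/2}{D}\Big\}.$$
Noise of variance $\sigma^2\le T$ adds the term $(\sigma^2/T)^{\nu/(2\nu+d)}$. The upper bound is attained in polynomial time by playing on an interpolant of the payoff and correcting it with adaptively sampled residuals. As an example, a Lipschitz game on the unit square requires $\tilde\Theta(\epsilon^{-4/3})$ queries for accuracy $\epsilon$, whereas deterministic or non-adaptive algorithms require $\Theta(\epsilon^{-2})$.

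## 1 Introduction

Minimax problems that are neither convex nor concave arise in generative modeling, robust optimization, and multi-agent learning. They need not have pure saddle points, and a standard remedy is to allow mixed strategies [8, 15, 20]. Given a payoff $f$, the goal is then to find distributions $P$ and $Q$ with a small *duality gap*
$$\mathrm{Gap}_f(P,Q)=\max_{x}f(x,Q)-\min_{y}f(P,y),\tag{1}$$
where a distribution in place of an argument denotes averaging. We have only black-box access to $f$.

This task combines optimization with integration, and each of these is well understood on its own. For functions of smoothness $s$ in dimension $d$, the optimal error with $T$ queries is $T^{-s/d}$ for optimization, with or without randomization, and $T^{-s/d-1/2}$ for randomized integration [1, 18]. To our knowledge, the optimal error for (1) was not known, even for Lipschitz payoffs on the unit square.

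### 1.1 Overview of Contributions

Our main result is that, up to logarithmic factors, the minimax gap equals
$$\Psi(T,\sigma)=T^{-\frac{\nu}{d}}+T^{-\frac{\nu+d'}{D}}+T^{-\frac{s+d'/2}{D}}+\min\Big\{1,\frac{\sigma^2}{T}\Big\}^{\frac{\nu}{2\nu+d}}.\tag{2}$$

**Meta-Algorithm.** Both players run a multiplicative update for many rounds. Most payoff information comes from a stored approximation, at no query cost. Occasional samples of the residual keep the estimates unbiased, and each action has its own sampling rate, which doubles when large residuals are seen. Theorem 2 bounds the error and cost for any payoff with a multilevel expansion.

**Resulting Upper Bounds.** We attain (2) for all $s$, $p$, $d$, $d'$, and $\sigma$ with $\nu>0$. Two cases are of particular interest:

- For Hölder payoffs, an equilibrium costs no more than maximizing a function of $d$ variables when $s\le d/2$, up to logarithms. It costs polynomially more when $s>d/2$.
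- For the Matérn-$\nu$ RKHS, the corresponding threshold is $\nu=d$.

**Algorithm-Independent Lower Bounds.** Every term of (2) is necessary, even for adaptive randomized algorithms. We also show that non-adaptive algorithms cannot improve on learning the entire payoff. For Hölder payoffs, neither can deterministic ones.

One qualification is needed. Our lower bound for the second term of (2) uses a non-zero known mean function, while the other three use mean zero. For mean zero, we thus obtain the optimal rate whenever the second term is dominated. This includes all Hölder classes, all classes with $\nu\le d$ or $p\ge 2D/d'$, and all classes under constant noise. We leave the remaining zero-mean cases open.

### 1.2 Related Work

| Class | Interpolate, then solve | Matrix game sampling [11] | Optimal (this paper) |
|---|---|---|---|
| Hölder ($p=\infty$) | $\frac sD$ | $\frac{s}{2s+d}$ | $\min\{\frac sd,\frac{s+d'/2}{D}\}$ |
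| Matérn ($p=2$) | $\frac\nu D$ | $\frac{\nu}{2\nu+d}$ | $\min\{\frac\nu d,\frac{\nu+d'}{D}\}$ |
| General $p$ | $\frac\nu D$ | $\frac{\nu}{2\nu+d}$ | $\min\{\frac\nu d,\frac{\nu+d'}{D},\frac{s+d'/2}{D}\}$ |

*Table 1: Exponents $a$ in the noiseless error $T^{-a}$. The two middle columns follow from existing methods. The last column is strictly larger than both for all parameters.*

**Continuous Games.** Gradient methods over measures were studied in [8, 15]. Gaussian process methods for black-box games [12, 20] have guarantees in terms of the information gain on the joint action space. The simplest method with a worst-case rate is to interpolate $f$ uniformly [18] and solve the interpolated game.

**Matrix Games.** Grigoriadis and Khachiyan [11] solve a bounded game by reading $\tilde O(\epsilon^{-2})$ rows and columns; see also [6]. In our setting, learning one row or column to accuracy $\epsilon$ costs $O(\epsilon^{-d/\nu})$ queries, which gives the entry in Table 1. Variance-reduced methods [4] and results on matrix–vector complexity [17, 21] use exact products with the payoff matrix, and one such product can involve every entry. Fearnley and Savani [10] proved a quadratic lower bound for deterministic payoff queries, and we adapt their argument for our deterministic bound.

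**Residual Sampling and Parametric Integration.** Integrating an approximation exactly and sampling the residual is classical [1, 18], and was analyzed under observation noise in [3]. The closest work to ours concerns approximating $x\mapsto f(x,Q)$ for the *fixed uniform* measure $Q$. Heinrich and Sindambiwe [14] solved this problem for $C^s$ classes by multilevel sampling, obtaining the two exponents in our Hölder row. Heinrich [13] treated Sobolev classes, where analogs of our second and third terms appear, and showed the benefit of giving more samples to rows of large norm. We use both ideas.

These results do not determine the complexity of games. In a game, $Q$ may be singular and changes in response to earlier estimates, so one query budget must serve polynomially many adaptively chosen measures. The lower bounds do not transfer either, since a solver may output a sparse $Q$ that is easy to integrate against.

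**Other Tools.** The multiplicative update we use is Prod [5], and our tables of past observations are updated as in SAGA [7]. One of our lower bounds hides a bump as in Bayesian optimization [2, 19].

## 2 Problem Setup

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^{d'}$. By symmetry, we assume $d\ge d'\ge1$. Fix $p\in[1,\infty]$ and $s>D/p$, and set $\nu=s-D/p$. The payoff is $f=m+g$, where:

- The function $g$ is unknown, with $\|g\|_{W_p^s([0,1]^D)}\le1$. For non-integer $s$ we use the Slobodeckij norm. The case $p=\infty$ is the Hölder class of order $s$, and $p=2$ is norm-equivalent to the Matérn-$\nu$ RKHS [16].
- The *mean function* $m$ is known, like the prior mean of a Gaussian process. It satisfies $\|m\|_\infty\le1$ and $|m(z)-m(z')|\le\|z-z'\|^{\min\{\nu,1\}}$.

An algorithm makes at most $T$ queries, each returning $f(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and then outputs $(P,Q)$. It may be randomized and adaptive unless stated otherwise. We consider two criteria:

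- **Minimax Error:** $\mathcal E(T,\sigma)=\inf_{\rm alg}\sup_{m,g}\mathbb E[\mathrm{Gap}_f(P,Q)]$.
- **Zero-Mean Minimax Error:** $\mathcal E_0(T,\sigma)$, defined in the same way with $m=0$. Clearly $\mathcal E_0\le\mathcal E$.

Constants $c,C$ and implied constants depend only on $(s,p,d,d')$, while $\sigma$ may vary with $T$. Tildes hide polylogarithmic factors. For a matrix, $\|A\|_p$ is the entrywise norm.

## 3 Lower Bounds

**Theorem 1** *(Lower Bounds).* In the setup of Section 2, the following hold:

1. $\mathcal E_0(T,\sigma)=\Omega\Big(T^{-\frac\nu d}+(T\log T)^{-\frac{s+d'/2}{D}}+\min\{1,\sigma^2/T\}^{\frac{\nu}{2\nu+d}}\Big)$.
2. $\mathcal E(T,\sigma)=\Omega\big(T^{-\frac{\nu+d'}{D}}\big)$.
3. Even for $m=0$ and $\sigma=0$, non-adaptive algorithms have error $\Omega(T^{-\nu/D})$, and deterministic algorithms have error $\Omega(T^{-s/D})$.

The terms not involving $\sigma$ remain valid if each query also returns all derivatives of $f$.

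### 3.1 Proof of Theorem 1

Noiseless lower bounds hold for every $\sigma$, since an algorithm can add its own noise. Here we prove the first and last terms of part 1, together with the non-adaptive bound. These use a game that pins the minimizing player near one action. The other bounds come from embedded matrix games, and are proved in Appendix B.

In either dimension, let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ when $\|\cdot\|_\infty\le1$ and $0$ when $\|\cdot\|_\infty\ge2$. Fix $y_0\in\mathcal Y$ and an integer $L\ge3$. Define $\chi_\ell(y)=\chi(2^\ell(y-y_0))$ and
$$\Phi(x,y)=\sum_{\ell=0}^{L-1}\chi(2^\ell x)\big(\chi_\ell(y)-\chi_{\ell+1}(y)\big).$$
Then $\Phi\ge0$, $\Phi(x,y_0)=0$, and $\Phi(0,y)=1-\chi_L(y)$.

Partition $\mathcal X$ into $k=2^{Ld}$ cubes $C_i$ with centers $x_i$, and set
$$g_0=\tau\Phi,\qquad g_i=g_0+\tau\,\chi\big(2^{L+3}(x-x_i)\big)\chi_L(y).$$
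By Lemma 2 in Appendix A, these functions have norm at most $C\tau\sum_{\ell\le L}2^{\ell\nu}$. This is at most $1$ for $\tau=c2^{-L\nu}$.

For every $y$, we have $g_i(0,y)+g_i(x_i,y)\ge\tau$. We also have $g_i(P,y_0)\le\tau P(C_i)$. Hence
$$\mathrm{Gap}_{g_i}(P,Q)\ge\tau\big(\tfrac12-P(C_i)\big).$$
Let $\Delta_i$ be the total variation distance between the algorithm's transcripts under $g_0$ and $g_i$, including its internal randomness. Averaging over $i$ gives
$$\frac1k\sum_i\mathbb E_i[\mathrm{Gap}_{g_i}]\ge\tau\Big(\frac12-\frac1k-\frac1k\sum_i\Delta_i\Big).\tag{3}$$
This is at least $\tau/4$ whenever the average of the $\Delta_i$ is at most $1/8$.

Let $N_i$ count the queries in the closed support of $g_i-g_0$. These supports are disjoint, so $\sum_iN_i\le T$.

- **Noiseless case.** Here $\Delta_i\le\mathbb E_0[N_i]$. Taking the smallest $L$ with $k\ge8T$ gives $\tau=\Omega(T^{-\nu/d})$.
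- **Noisy case.** The KL divergence between the transcripts is at most $\tau^2\mathbb E_0[N_i]/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, it suffices that $\tau^2T\le\sigma^2k/16$. The smallest such $L\ge3$ gives $\tau=\Omega\big(\min\{1,\sigma^2/T\}^{\nu/(2\nu+d)}\big)$.
- **Non-adaptive case.** The law of the query points does not depend on $y_0$. Averaging over a uniform $y_0$ shows that some choice has $\sum_i\mathbb E_0[N_i]\le4^{d'}2^{-Ld'}T$. Thus $2^{LD}=\Theta(T)$ suffices, and $\tau=\Omega(T^{-\nu/D})$. ∎

## 4 Upper Bounds

We first consider a game on finite sets $\mathcal X_0$ and $\mathcal Y_0$, each of size at most $K$, with payoff
$$F(x,y)=m(x,y)+\sum_{\ell=0}^L\phi_\ell(x)^\top A^\ell\psi_\ell(y).\tag{4}$$
The function $m$ and the vectors $\phi_\ell(x),\psi_\ell(y)$ are known, with $|m|\le1$, $\|\phi_\ell(x)\|_1\le1$, and $\|\psi_\ell(y)\|_1\le1$. The matrix $A^\ell$ is unknown and has size $k_\ell\times k'_\ell$ with $k_\ell\ge k'_\ell$. We know a bound $\|A^\ell\|_q\le\rho_\ell$ for some $q\in[2,\infty]$. An *observation* returns one matrix entry plus noise that has conditional mean zero and magnitude at most $\zeta$.

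Given a tolerance $\delta\in(0,1]$, let $R$ be the smallest power of two exceeding $4(1+\max_\ell\rho_\ell+2\zeta)^2/\delta^2$. Set
$$V=3(L+1)\delta\sqrt{\log_2(2R)},\qquad\eta=\frac1{2V},\qquad\gamma=\Big(\frac12+\frac1q\Big)^{-1},\qquad n_\ell^*=\frac{\rho_\ell}{\delta}+\Big(\frac{\rho_\ell}{k_\ell^{1/q}\delta}\Big)^{\gamma}.$$
We call level $\ell$ *coarse* if $k'_\ell\le n_\ell^*$. At such a level, we read the whole matrix.

---
**Algorithm 1** Self-play with residual sampling

1. For each $\ell$, start one copy of Algorithm 2 for every row and every column of $A^\ell$.
2. Set $w\equiv1$ on $\mathcal X_0$ and $w'\equiv1$ on $\mathcal Y_0$.
3. For $t=1,\dots,R$:
   - Let $P_t\propto w$ and $Q_t\propto w'$.
   - Give $\psi_\ell(Q_t)$ to the row copies at level $\ell$, and collect their outputs in a vector $z_t^\ell$. Set $G_t(x)=m(x,Q_t)/R+\sum_\ell\phi_\ell(x)^\top z_t^\ell$.
   - Form $G'_t(y)$ in the same way from $m(P_t,y)$ and the column copies, with inputs $\phi_\ell(P_t)$.
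   - Update $w(x)\leftarrow w(x)(1+\eta G_t(x))$ and $w'(y)\leftarrow w'(y)(1-\eta G'_t(y))$.
4. Output $\bar P=\frac1R\sum_tP_t$ and $\bar Q=\frac1R\sum_tQ_t$.

---
**Algorithm 2** Residual sampling for one row or column $a$ of $A^\ell$

*Initialization.* If the level is coarse, fill a table $\hat a$ with one observation of each entry, and set $b=2\zeta$. Otherwise, set $\hat a=0$ and $b=\rho_\ell+2\zeta$. Let $n=n_0$ be the smallest power of two that is at least $\max\{1,b/\delta\}$. Set $S=0$.

*On input $v$ with $\|v\|_1\le1$:*

1. Set $z=\langle\hat a,v\rangle/R$ and $\xi=0$.
2. Select at most one index, choosing $j$ with probability $n|v_j|/R$. If $j$ is selected, take an observation $o$ of $a_j$, set $\xi=\mathrm{sign}(v_j)(o-\hat a_j)/n$, and then set $\hat a_j\leftarrow o$.
3. Set $S\leftarrow S+\xi^2$. If $S\ge\delta^2$, set $n\leftarrow2n$ and $S\leftarrow0$.
4. Return $z+\xi$.

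---

The doubling rule keeps the total squared correction small for every action. This suits the update in Algorithm 1, whose regret against an action depends only on that action's squared gains. The tables limit the amount of doubling: a large entry causes a large residual only once, however often the opponent returns to it. All proofs for this section are given in Appendix C.

**Theorem 2** *(General Guarantee).* For the game (4), Algorithm 1 satisfies
$$\mathbb E[\mathrm{Gap}_F(\bar P,\bar Q)]\le V(8\ln K+2),$$
and its expected number of observations is at most
$$C\sum_{\ell=0}^Lk_\ell\Big(1+\frac{\zeta^2}{\delta^2}+\min\{k'_\ell,n_\ell^*\}\Big).\tag{5}$$

A single level already gives a result on matrix games with predictions. Suppose that a $k\times k$ payoff matrix is within Frobenius distance $\rho$ of a known matrix with entries in $[-1,1]$. Taking $q=2$ shows that $\tilde O(k(1+\rho/\epsilon))$ entry queries suffice in expectation for an expected gap of $\epsilon$.

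Applying Theorem 2 to a hierarchy of interpolants gives our main upper bound.

**Corollary 1** *(Sobolev Upper Bound).* There is an algorithm making at most $T$ queries with $\mathbb E[\mathrm{Gap}_f]=\tilde O(\Psi(T,\sigma))$ for all admissible $m$ and $g$. It uses $\mathrm{poly}(T)$ arithmetic operations and evaluations of $m$.

**Corollary 2** *(Minimax Rates).* We have $\mathcal E(T,\sigma)=\tilde\Theta(\Psi(T,\sigma))$. The same holds for $\mathcal E_0(T,\sigma)$ if $\nu\le d$, or $p\ge2D/d'$, or $\sigma=\Omega(1)$.

Interpolating and then solving is deterministic and non-adaptive, and has noiseless error $O(T^{-\nu/D})$ by Lemma 1. Part 3 of Theorem 1 is therefore tight for non-adaptive algorithms, and for deterministic algorithms when $p=\infty$.

## 5 Conclusion

We have determined the minimax error for mixed equilibria of smooth zero-sum games up to logarithmic factors, at every noise level. It remains to find the exact logarithmic factors, and the zero-mean rate at low noise when $\nu>d$ and $p<2D/d'$. In that range, we do not know whether the second term of (2) is necessary.

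## References

[1] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," *Vestnik MGU*, 1959.

[2] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *JMLR*, 2011.

[3] X. Cai, C. T. Lam, and J. Scarlett, "On average-case error bounds for kernel-based Bayesian quadrature," arXiv:2202.10615.

[4] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," *NeurIPS*, 2019.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[6] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, 2012.

[7] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[8] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna, "A mean-field analysis of two-player zero-sum games," *NeurIPS*, 2020.

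[9] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, 1980.

[10] J. Fearnley and R. Savani, "Finding approximate Nash equilibria of bimatrix games via payoff queries," *ACM Trans. Econ. Comput.*, 2016.

[11] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Oper. Res. Lett.*, 1995.

[12] M. Han, F. Zhang, and Y. Chen, "No-regret learning of Nash equilibrium for black-box games via Gaussian processes," *UAI*, 2024.

[13] S. Heinrich, "Randomized complexity of parametric integration and the role of adaption," Parts I (Finite dimensional case) and II (Sobolev spaces), *J. Complexity*, 2024.

[14] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *J. Complexity*, 1999.

[15] Y.-P. Hsieh, C. Liu, and V. Cevher, "Finding mixed Nash equilibria of generative adversarial networks," *ICML*, 2019.

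[16] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: A review on connections and equivalences," arXiv:1807.02582.

[17] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347.

[18] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Springer, 1988.

[19] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[20] P. G. Sessa, I. Bogunovic, M. Kamgarpour, and A. Krause, "Mixed strategies for robust optimization of unknown objectives," *AISTATS*, 2020.

[21] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095.

# Appendix

## A Properties of the Sobolev Class

We use two standard facts. First, on a cube $\Omega$ of side $h\le1$, the Bramble–Hilbert lemma (see [9] for fractional orders) and the Sobolev embedding give
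$$\inf_{\deg\pi<s}\|g-\pi\|_{L^\infty(\Omega)}\le Ch^\nu|g|_{W_p^s(\Omega)},\tag{6}$$
where $\pi$ ranges over polynomials. For $p=\infty$, this is Taylor's theorem. Second, for integer $r\ge0$ and $\vartheta\in(0,1)$,
$$\|g\|_{W_p^{r+\vartheta}}\le C\|g\|_{W_p^r}^{1-\vartheta}\|g\|_{W_p^{r+1}}^{\vartheta}.\tag{7}$$

**Lemma 1** *(Multilevel Expansion).* There are known maps $\phi_\ell:\mathcal X\to\mathbb R^{k_\ell}$ and $\psi_\ell:\mathcal Y\to\mathbb R^{k'_\ell}$, with values of $\ell_1$-norm at most $1$ and with $k_\ell=\Theta(2^{\ell d})\ge k'_\ell=\Theta(2^{\ell d'})$, such that each admissible $g$ has matrices $A^\ell$ with the following properties:

1. Each entry of $A^\ell$ is a known linear combination, with bounded coefficients, of $O(1)$ values of $g$.
2. $\|A^\ell\|_p\le C2^{-\ell\nu}$.
3. The function $g_L=\sum_{\ell\le L}\phi_\ell^\top A^\ell\psi_\ell$ is $C2^L$-Lipschitz, and $\|g-g_L\|_\infty\le C2^{-L\nu}$.

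**Proof.** Let $I_\ell$ be tensor-product Lagrange interpolation of coordinate degree $\lceil s\rceil$ on each dyadic cube of side $2^{-\ell}$, with equispaced nodes that include the endpoints. Set $I_{-1}=0$. Let $\phi_\ell$ and $\psi_\ell$ list the nodal basis functions on $\mathcal X$ and $\mathcal Y$, and let $A^\ell$ list the values of $g-I_{\ell-1}g$ at the level-$\ell$ nodes. The interpolation spaces are nested, so
$$\phi_\ell^\top A^\ell\psi_\ell=I_\ell g-I_{\ell-1}g,\qquad g_L=I_Lg.$$
Property 1 is immediate.

Interpolation is uniformly bounded on each cube and reproduces polynomials of degree less than $s$. Thus (6) gives
$$\|g-I_\ell g\|_{L^\infty(\Omega)}\le C2^{-\ell\nu}|g|_{W_p^s(\Omega)}$$
on each level-$\ell$ cube. The vector of these local seminorms has $\ell_p$-norm $O(1)$, and each cube contains $O(1)$ nodes of the next level. This proves property 2 for $\ell\ge1$, as well as the error bound in property 3. For $\ell=0$, we use $\|g\|_\infty\le C$.

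The Lipschitz bound holds because $I_Lg$ is continuous, bounded, and a polynomial of fixed degree on each cube. Finally, $\|\phi_\ell\|_1$ and $\|\psi_\ell\|_1$ are bounded by a constant, which we move into $A^\ell$. ∎

**Lemma 2** *(Sums of Bumps).* Let $M\ge1$. Suppose that smooth functions $b_i$ have supports of volume $O(M^{-D})$, that each point lies in $O(1)$ supports, and that their derivatives of order $r$ are $O(M^r)$ for $0\le r\le\lceil s\rceil$. Then $\|\sum_ia_ib_i\|_{W_p^s}\le CM^\nu\|a\|_p$.

**Proof.** For integer $r\le\lceil s\rceil$, bounded overlap gives $\|\sum_ia_ib_i\|_{W_p^r}\le CM^{r-D/p}\|a\|_p$. For non-integer $s$, apply (7). ∎

## B Completion of the Proof of Theorem 1 (Lower Bounds)

Throughout this appendix, $\sigma=0$ and $T$ is large.

**Step 1: Reduction to matrix games.** Take a smooth $\theta:\mathbb R\to[0,1]$, supported in $[-\frac34,\frac34]$, whose integer translates sum to $1$. For $N\ge2$, the functions $t\mapsto\theta((N-1)t-i)$, $0\le i<N$, form a partition of unity on $[0,1]$, and each attains the value $1$.

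Let $M$ be a large power of two. Tensor products with $N=4M$ give functions $\varphi_1,\dots,\varphi_k$ on $\mathcal X$, and those with $N=M$ give $\varphi'_1,\dots,\varphi'_{k'}$ on $\mathcal Y$. Here $k=(4M)^d$ and $k'=M^{d'}$, so $k\ge4k'$. For a $k\times k'$ matrix $G$, define
$$f_G(x,y)=\sum_{i,j}G_{ij}\varphi_i(x)\varphi'_j(y).$$
This function has the following properties:

- Its gap at $(P,Q)$ equals the gap of $G$ at the probability vectors $(\varphi_i(P))_i$ and $(\varphi'_j(Q))_j$. We also write $P$ and $Q$ for these vectors.
- A query, including all derivatives, can be answered from $2^D$ entries of $G$.
- By Lemma 2, $\|f_G\|_{W_p^s}\le CM^\nu\|G\|_p\le C'M^s\|G\|_\infty$.
- We have $|f_G(z)-f_G(z')|\le C\|G\|_\infty\min\{1,M\|z-z'\|\}$. Hence $f_G$ is an admissible mean function if $\|G\|_\infty\le cM^{-\nu}$.

It therefore suffices to study matrix games with $2^DT$ entry queries.

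**Step 2: Forcing the minimizing player to spread out.** Let $H$ be the Sylvester–Hadamard matrix of order $k'$ with its all-ones row removed, and let $u$ be the uniform probability vector. Then $Hu=0$ and $\|HQ\|_\infty\ge\|Q-u\|_2$.

Set $\kappa=k/2-k'+1\ge k/4$. For a $\kappa\times k'$ matrix $A$, let $G(A)$ be the $k\times k'$ matrix obtained by stacking $H$, $A$, $-H$, and $-A$. Write $\tilde P_i$ for the total mass that $P$ places on the two signed copies of row $i$ of $A$. Using $u$ as a response to $P$, we obtain
$$\mathrm{Gap}\ge\beta-\sum_i\tilde P_i|(Au)_i|,\qquad\text{where}\quad\beta:=\max_i(G(A)Q)_i\ge\max\{\|Q-u\|_2,\|AQ\|_\infty\}.\tag{8}$$

Suppose that the algorithm reads at most $\kappa n$ entries of $A$. Let $U_i$ be the $Q$-mass of the unread entries in row $i$, and let $\lambda_j$ be the fraction of column $j$ that is read. Then $\|\lambda\|_1\le n$ and $\|\lambda\|_2\le\sqrt n$, so
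$$\frac1\kappa\sum_i(1-U_i)=\langle Q,\lambda\rangle\le\frac n{k'}+\sqrt n\,\|Q-u\|_2\le\frac n{k'}+\sqrt n\,\beta.\tag{9}$$

**Step 3: One hidden entry (part 2).** Take $n=k'/16$. We claim that the expected gap is at least $1/(2k')$, either for $A=0$ or for some $A=e_ie_j^\top$.

We may assume that it is at most $1/k'$ for $A=0$, so that $\mathbb E_0[\beta]\le1/k'$ by (8). Fix the algorithm's random seed. If the run on $A=0$ does not read entry $(i,j)$, then the run on $e_ie_j^\top$ has the same output, and (8) gives $\mathrm{Gap}\ge Q_j-\tilde P_i/k'$. Otherwise, we use $\mathrm{Gap}\ge0$. By (9), the expected gap for uniformly random $(i,j)$ is at least
$$\frac1{k'}\mathbb E_0\Big[\frac1\kappa\sum_iU_i-\frac1\kappa\Big]\ge\frac1{k'}\Big(1-\frac1{16}-\frac14-\frac1\kappa\Big)\ge\frac1{2k'}.$$

Now take $m=\tau f_{G(0)}$ and $g=\tau f_{G(A)-G(0)}$ with $\tau=cM^{-\nu}$. Both are admissible by Step 1. Choosing $M^D=\Theta(T)$ such that $2^DT\le\kappa n$ gives an error of $\Omega(M^{-\nu-d'})$, which proves part 2.

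**Step 4: One biased row (the middle term of part 1).** Set
$$\omega=\sqrt{2\ln(2\kappa)/k'},\qquad\mu=200\,\omega,\qquad n=10^{-4}/\mu^2.$$
For large $M$, we have $\mu\le1/2$ and $\kappa\ge100$. Under $\mathbb P_0$, let $A$ have independent uniform $\pm1$ entries. Under $\mathbb P_i$, the entries of row $i$ instead have mean $\mu$.

Let $W$ be the largest deviation of a row average of $A$ from its expectation. Hoeffding's lemma gives $\mathbb E[W]\le\omega$ under each of these laws. Suppose, for contradiction, that the expected gap is at most $\omega$ for every sign matrix $A$. Then (8) gives $\mathbb E_0[\beta]\le2\omega=\mu/100$.

Let $Y_i$ be the sum of $Q_jA_{ij}$ over the entries read in row $i$. Given the transcript, the unread entries retain their prior law. The conditional mean of $(AQ)_i$ is thus $Y_i$ under $\mathbb P_0$, and $Y_i+\mu U_i$ under $\mathbb P_i$.

In particular, $\mathbb E_0|Y_i|\le\mathbb E_0[\beta]\le\mu/100$. By (9), the average of $\mathbb E_0[1-U_i]$ is at most $2\cdot10^{-4}$. For the events $\mathcal A_i=\{Y_i\ge-\mu/4,\ U_i\ge1/2\}$, Markov's inequality now gives
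$$\frac1\kappa\sum_i\mathbb P_0[\mathcal A_i]\ge0.95.$$

Each distinct entry read in row $i$ contributes $-\frac12\ln(1-\mu^2)\le\mu^2$ to the KL divergence between the transcripts under $\mathbb P_0$ and $\mathbb P_i$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $i$, is at most $\sqrt{\mu^2n/2}\le0.01$. Both $\mathcal A_i$ and $\tilde P_i$ are determined by the transcript, so
$$\frac1\kappa\sum_i\mathbb P_i[\mathcal A_i]\ge0.94,\qquad\frac1\kappa\sum_i\mathbb E_i[\tilde P_i]\le\frac1\kappa+0.01\le0.02.$$

Under $\mathbb P_i$, the conditional mean of $\beta$ is at least $Y_i+\mu U_i\ge\mu/4$ on $\mathcal A_i$, and $\beta\ge0$ always. Moreover, (8) gives $\mathrm{Gap}\ge\beta-\mu\tilde P_i-W$. Hence
$$\frac1\kappa\sum_i\mathbb E_i[\mathrm{Gap}]\ge0.235\mu-0.02\mu-\omega>\omega,$$
which is a contradiction.

Take $m=0$ and $g=cM^{-s}f_{G(A)}$. Since $\kappa n=\Theta(M^D/\log M)$, we can choose $M^D=\Theta(T\log T)$ such that $2^DT\le\kappa n$. The error is then at least $cM^{-s}\omega=\Omega(M^{-s-d'/2})$, as required.

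**Step 5: Deterministic algorithms.** We adapt the hidden-column argument of [10]. Suppose that at most $kk'/4$ entries of $G$ are read. In each column, answer $0$ to the first $k/2$ distinct queries and $1$ to later ones.

At least two columns receive fewer than $k/2$ queries. One of them, say $j_0$, has $Q_{j_0}\le1/2$. Set the unread entries to $0$ in column $j_0$ and to $1$ elsewhere. Column $j_0$ is then zero, and every other column has average at least $1/2$, so the gap is at least $1/4$. Taking $g=cM^{-s}f_G$ with $M^D=\Theta(T)$ completes the proof. ∎

## C Proofs of Upper Bounds

### C.1 Proof of Theorem 2 (General Guarantee)

For a copy of Algorithm 2, let $a^\circ=0$ if its level is coarse, and $a^\circ=a$ otherwise.

**Lemma 3** *(Residual Sampling).* For any adaptively chosen inputs $v_1,\dots,v_R$, Algorithm 2 is well defined and has the following properties:

1. Given the past, the output in round $t$ has mean $\langle a,v_t\rangle/R$.
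2. It always holds that $\sum_t\xi_t^2\le2\delta^2\log_2(2R)$.
3. The number $N$ of observations after initialization satisfies
$$\mathbb E[N]\le3n_0+\big(6\|a^\circ\|_q/\delta\big)^\gamma+\big(12\zeta/\delta\big)^2.$$

**Proof.** Up to an error of magnitude at most $2\zeta$, the residual $o-\hat a_j$ equals $a_j^\circ$ on the first selection of $j$, and $0$ on later selections. In particular, $|\xi_t|\le b/n\le\delta$.

Both $n_0$ and $R$ are powers of two, with $n_0\le R$. If the rate reaches $R$, then $S\le b^2/R<\delta^2$ from that point on. The rate therefore never exceeds $R$, and the selection probabilities sum to at most $1$.

Given the past, $\mathbb E[\xi_t]=\langle a-\hat a,v_t\rangle/R$, which proves property 1. At most $\log_2(2R)$ rates are used, and each contributes at most $2\delta^2$ to $\sum_t\xi_t^2$. This proves property 2.

Let $n_{\rm f}$ be the final rate. The rates are non-decreasing, so $\mathbb E[N]\le\mathbb E[n_{\rm f}]$. If $n_{\rm f}>n_0$, then the residuals seen at rate $n_{\rm f}/2$ have Euclidean norm at least $\delta n_{\rm f}/2$. Each entry of $a^\circ$ appears in at most one residual, so the triangle and Hölder inequalities give
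$$\frac{\delta n_{\rm f}}2\le\|a^\circ\|_qN^{\frac12-\frac1q}+2\zeta\sqrt N.$$
Note that $\frac12-\frac1q=1-\frac1\gamma$. By Jensen's inequality, $\bar N=\mathbb E[N]$ satisfies
$$\bar N\le n_0+\frac{2\|a^\circ\|_q}{\delta}\bar N^{1-\frac1\gamma}+\frac{4\zeta}{\delta}\bar N^{\frac12}.$$
One of the three terms is at least $\bar N/3$, which yields property 3. ∎

**Number of observations.** At a coarse level, initialization costs $2k_\ell k'_\ell$ observations, and each copy then uses $O(1+\zeta^2/\delta^2)$ in expectation.

At any other level, $n_0=O(1+(\rho_\ell+\zeta)/\delta)$. Since $\gamma\le q$, Hölder's inequality gives
$$\sum_i\|A^\ell_{i,\cdot}\|_q^\gamma\le k_\ell^{1-\gamma/q}\rho_\ell^\gamma.$$
The same bound holds for the columns, because $k'_\ell\le k_\ell$. Summing property 3 over all copies gives (5).

**Duality gap.** Table entries at level $\ell$ have magnitude at most $\rho_\ell+\zeta$. By property 2 and the triangle inequality, every $x$ satisfies
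$$\Big(\sum_tG_t(x)^2\Big)^{1/2}\le\frac1{\sqrt R}+\sum_{\ell=0}^L\Big(\frac{\rho_\ell+\zeta}{\sqrt R}+\delta\sqrt{2\log_2(2R)}\Big)\le V.\tag{10}$$
Thus $|\eta G_t(x)|\le1/2$, and the weights remain positive. We will twice use the inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Write $\Gamma=\frac{\ln K}\eta+\eta V^2=V(2\ln K+\frac12)$.

First, the final weight of $x$ is at most the total final weight, so
$$\prod_t(1+\eta G_t(x))\le K\prod_t(1+\eta G_t(P_t)).$$
Taking logarithms and using (10), we obtain
$$\max_x\sum_tG_t(x)\le\sum_tG_t(P_t)+\Gamma.\tag{11}$$

Second, property 1 shows that $G_t(x)$ has conditional mean $F(x,Q_t)/R$. Hence
$$\mathbb E\big[e^{-\eta G_t(x)-\eta^2G_t(x)^2}\,\big|\,\text{past}\big]\le1-\frac{\eta F(x,Q_t)}R\le e^{-\eta F(x,Q_t)/R}.$$
Iterating this bound and using (10) gives
$$\mathbb E\exp\Big(\eta\Big(F(x,\bar Q)-\sum_tG_t(x)\Big)\Big)\le e^{\eta^2V^2}.$$
We sum over $x$ and apply Jensen's inequality to get
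$$\mathbb E\max_x\Big(F(x,\bar Q)-\sum_tG_t(x)\Big)\le\Gamma.\tag{12}$$

Let $\bar F=\frac1R\sum_t\mathbb E[F(P_t,Q_t)]$. Since $P_t$ is determined by the past, $\sum_t\mathbb E[G_t(P_t)]=\bar F$. Combining (11) and (12) gives $\mathbb E\max_xF(x,\bar Q)\le\bar F+2\Gamma$. The same argument applied to $-G'_t$ gives $\mathbb E\min_yF(\bar P,y)\ge\bar F-2\Gamma$. The expected gap is therefore at most $4\Gamma$. ∎

### C.2 Proof of Corollary 1 (Sobolev Upper Bound)

**Bounded noise.** For the analysis, replace by zero each noise value whose magnitude exceeds $\sigma\sqrt{2(1+\nu/d)\ln T}$. The new noise has mean zero. It differs from the original on one of the $T$ queries with probability at most $2T^{-\nu/d}$. Every gap is $O(1)$, so the replacement changes the expected gap by $O(T^{-\nu/d})$. If the original noise makes a step undefined, the algorithm outputs an arbitrary pair.

By Lemma 1, an observation of an entry of $A^\ell$ now costs $O(1)$ queries, and has zero-mean noise bounded by $\zeta=C\sigma\sqrt{\ln T}$.

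**Parameters and error.** Let $T_0=cT/\ln^2T$ for a small constant $c$, and set
$$\delta=T_0^{-\frac\nu d}+T_0^{-\frac{\nu+d'}D}+T_0^{-\frac{s+d'/2}D}+\big(\zeta^2/T_0\big)^{\frac\nu{2\nu+d}}.$$
If $\delta\ge1$, then any output satisfies the claim. Otherwise, $\delta=\tilde O(\Psi(T,\sigma))$. Let $L=O(\log T)$ be the smallest integer with $2^{-L\nu}\le\delta$, and set $F=m+g_L$.

Choose grids $\mathcal X_0$ and $\mathcal Y_0$ such that rounding either argument to its grid changes $F$ by at most $\delta$. By Lemma 1 and the regularity of $m$, grids of size $K=\mathrm{poly}(T)$ suffice. We apply Theorem 2 with $q=\max\{p,2\}$ and $\rho_\ell=C2^{-\ell\nu}$. Since $R=\mathrm{poly}(T)$ and $\|f-F\|_\infty=O(\delta)$, we obtain
$$\mathbb E[\mathrm{Gap}_f]=O(\delta\log^{5/2}T).$$

**Expected cost.** We claim that each level contributes $O(T_0)$ to (5). Write $h=2^{-\ell}$, so that $h\ge\frac12\delta^{1/\nu}\ge\frac12T_0^{-1/d}$. The choice of $\delta$ gives $k_\ell(1+\zeta^2/\delta^2)=O(T_0)$. If $h\ge T_0^{-1/D}$, then also $k_\ell k'_\ell=O(T_0)$.

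For the other levels, we must bound
$$k_\ell n_\ell^*=O\Big(\frac{h^{\nu-d}}\delta+h^{-d}\Big(\frac{h^{\nu+d/q}}\delta\Big)^\gamma\Big).$$
Both terms are powers of $h$, so up to constants it suffices to check the two endpoints.

- At $h=T_0^{-1/d}$, we have $h^\nu\le\delta$. Both terms are at most $h^{-d}=T_0$.
- At $h=T_0^{-1/D}$, we have $\delta\ge h^{\nu+d'}$, so the first term is at most $h^{-D}=T_0$. We also have $\delta\ge h^{\nu+D/q+d'/2}$, by the third term of $\delta$ if $p\ge2$ and by the second if $p<2$. The second term is therefore at most $h^{-d}h^{-d'(1/q+1/2)\gamma}=h^{-D}=T_0$.

One run thus uses $O(T_0\log T)$ queries in expectation.

**Enforcing the budget.** Make $J=\lceil\frac\nu d\log_2T\rceil$ independent runs, and abandon a run if it would exceed $\lfloor T/J\rfloor$ queries. Return the output of the first completed run, or an arbitrary pair if there is none.

For small enough $c$, Markov's inequality shows that each run completes with probability at least $1/2$. Since gaps are non-negative, the expected gap is at most twice that of an unrestricted run, plus $O(2^{-J})=O(T^{-\nu/d})$. The grids, the tables, and the number of rounds are all polynomial in $T$, which gives the running time. ∎

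### C.3 Proof of Corollary 2 (Minimax Rates)

The first claim combines Theorem 1 with Corollary 1. For the second, it suffices to show that $T^{-(\nu+d')/D}$ is dominated by another term of (2).

- If $\nu\le d$, then $\frac{\nu+d'}D\ge\frac\nu d$.
- If $p\ge2D/d'$, then $\nu+d'\ge s+d'/2$.
- In all cases, $\frac{\nu+d'}D\ge\min\{\frac\nu d,1\}>\frac\nu{2\nu+d}$, so the noise term dominates when $\sigma=\Omega(1)$. ∎
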